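# Which Bayesian Networks Are Hard to Test in a Data Stream?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a stream of tuples in $[k]^n$ and a Bayesian network $G$, we want to check whether the empirical distribution factorizes according to $G$. McGregor and Vu [18] showed that $\tilde O(nk^d)$ space suffices for in-degree $d$, and constructed particular networks for which it is necessary. We ask how much space each individual network needs, and determine the exponent of $k$ for every network and every constant number of passes. We prove:

1. In one pass the space complexity is $k^{w_1(G)\pm o(1)}$, where $w_1(G)\le d$ is a connectivity parameter computable in polynomial time.
2. In two or more passes it is $k^{w_2(G)\pm o(1)}$, for a second such parameter. A third pass never lowers the exponent.
3. A second pass can lower the exponent by any amount: there are networks with $w_1=d$ and $w_2=2$.

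## 1 Introduction

A stream of $m$ tuples in $[k]^n$ defines random variables $X_1,\dots,X_n$ with probability mass function (pmf) $\mathcal P(x)=f(x)/m$, where $f(x)$ counts the occurrences of $x$. A directed acyclic graph $G$ on $[n]$ proposes the factorization

$$\mathcal P_G(x):=\prod_{v=1}^n\mathbb P(x_v\mid x_{\mathrm{Pa}(v)}),$$

where $\mathrm{Pa}(v)$ is the set of parents of $v$. Its error is $\mathcal E_p(G):=\|\mathcal P-\mathcal P_G\|_p$. A *tester* for $G$ decides whether $\mathcal E_p(G)=0$ and is correct with probability at least $2/3$. Every multiplicative approximation of $\mathcal E_p(G)$ gives a tester.

When $G$ has no edges this is independence testing, for which space polylogarithmic in $k$ is enough [3, 4, 10, 17]. McGregor and Vu [18] introduced the general problem. They proved that the worst network of in-degree $d$ needs $\tilde\Theta(nk^d)$ space, for any constant number of passes. Later work has estimated the probabilities of a given network from a stream [14, 21] and tested networks from independent samples [5]. To our knowledge, the bounds of [18] remain the best for the present problem.

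A user, however, has one particular network, and its in-degree can be a poor guide. The complete network has in-degree $n-1$ and needs no test at all. Which feature of a network determines the space needed to test it?

The answer needs a few definitions. The *family* of $v$ is $F(v)=\{v\}\cup\mathrm{Pa}(v)$. A set $W$ is *ancestral* if it contains the parents of all its members, and $\mathrm{An}(v)$ is the smallest ancestral set containing $v$. A *sink* of $W$ is a member with no child in $W$. The *moral graph* $M_W$ is the undirected graph on $W$ formed by making each $F(a)$, $a\in W$, a clique. Let $\lambda_W(u,v)$ be the maximum number of vertex-disjoint paths from $F(u)$ to $F(v)$ in $M_W$, where a node in both families counts as a path.

**Definition 1.** With empty maxima equal to $0$, let

$$\alpha=\max_{W}\ \min_{u\ne v\text{ sinks of }W}\lambda_W(u,v),$$

$$\beta_1=\max_v\ \max_K|\mathrm{Nb}(K)|,\qquad \beta_2=\max_v\ \max_{u\in \mathrm{An}(v):\,F(u)\not\subseteq F(v)}\lambda_{\mathrm{An}(v)}(u,v).$$

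Here $W$ ranges over the ancestral sets with at least two sinks, $K$ ranges over the components of $M_{\mathrm{An}(v)}-F(v)$, and $\mathrm{Nb}(K)\subseteq \mathrm{Pa}(v)$ is the neighborhood of $K$ in $M_{\mathrm{An}(v)}$. Set

$$w_1(G)=\max(\alpha,\beta_1),\qquad w_2(G)=\max(\alpha,\beta_2).$$

A family that meets $K$ is separated from $F(v)$ by $\mathrm{Nb}(K)$, and a sink has at most $d$ neighbors. Hence $w_2\le w_1\le d$.

### 1.1 Our Results

**Theorem 1.** *Let $w=w_1(G)$ if $r=1$ and $w=w_2(G)$ if $r\ge2$. Then $G$ has an $r$-pass tester using $\tilde O(n^2k^w)$ bits. Conversely, for fixed $G$ with $w\geq1$ and growing $k$, every $r$-pass tester needs $k^w2^{-O(\sqrt{\log k})}/r$ bits, even on streams of length $k^{O(n^2)}$.*

The upper bounds are Theorems 2 and 3. The lower bounds are Propositions 1 and 2 and Theorem 4. They have the following consequences.

1. *One Pass.* The exponent $w_1$ is the least $s$ such that factorization according to $G$ is equivalent, for every $k$, to a fixed list of conditional independence statements with at most $s$ conditioning variables each. Our tester uses such a list, and any such list gives a tester by Lemma 2. For example, every polytree has $w_1\le1$, which improves $\tilde O(nk^d)$ to $\tilde O(n^2k)$. The exponent $w_1$ also suffices for an $O(n^2)$-approximation of $\mathcal E_1(G)$.

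2. *Two Passes.* A second pass can beat the exponent of every such list. The network with edges $u\to y_i\to v$ for $i\in[d]$, $d\ge2$, has $\alpha=1$, $\beta_1=d$ and $\beta_2=2$. It needs $\tilde\Theta(k^d)$ space in one pass and $\tilde\Theta(k^2)$ in two.

3. *Joint Dependence of Many Sinks.* Take $d+1$ sinks, and give each pair of them its own root as a common parent. The network makes any two non-adjacent nodes independent given at most one other node, yet $w_1=w_2=\alpha=d$. In our hard streams the violation disappears if any one sink is ignored. We prove this lower bound by Fourier analysis.

We optimize only the exponent of $k$. We do not claim that the factor $n^2$ or the factor $2^{O(\sqrt{\log k})}$ is necessary, and our second pass may spend $k^{O(n)}$ time per tuple.

### 1.2 Notation

Streams are insertion-only, and $G$ and a bound on $m$ are known in advance. $\tilde O$ hides factors polylogarithmic in $m,n,k$. Nodes are numbered in topological order. We write $f(x_S)$ for marginal counts, $\mathcal P_S$ for marginal pmfs, and $A\perp B\mid S$ for independence of $X_A$ and $X_B$ given $X_S$. A conditional distribution given a null event is taken to be uniform.

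We use the following standard facts, which need no positivity assumption [15].

- $\mathcal E_p(G)=0$ iff $\mathcal P$ *factorizes*, that is, it can be generated by drawing each $X_v$ from a distribution depending only on $X_{\mathrm{Pa}(v)}$.
- This holds iff $v\perp[v-1]\setminus\mathrm{Pa}(v)\mid\mathrm{Pa}(v)$ for all $v$. We call this statement the *Markov condition at $v$*.
- If $\mathcal P$ factorizes, so does its marginal on any ancestral set.

## 2 Algorithms for Testing $\mathcal E_p(G)=0$

### 2.1 Cut Statements

Fix an ancestral set $W$. For $A\subseteq W$ let

$$F(A)=\bigcup_{a\in A}F(a),\qquad \partial A=F(A)\cap F(W\setminus A),\qquad I(A)=F(A)\setminus\partial A.$$

The *cut statement* of $A$ is $I(A)\perp W\setminus F(A)\mid\partial A$.

**Lemma 1.**

1. *If $\mathcal P$ factorizes, then every cut statement holds.*
2. *$\lambda_W(u,v)=\min\{|\partial A|:u\in A,\ v\notin A\}$.*
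3. *$|\partial(A\setminus B)|+|\partial(B\setminus A)|\le|\partial A|+|\partial B|$.*

*Proof.* For (1), the factors of nodes in $A$ involve only $F(A)$, and the other factors do not involve $I(A)$.

For (2), no edge joins $I(A)$ to $W\setminus F(A)$, so $\partial A$ meets every path from $F(u)$ to $F(v)$. Conversely, Menger's theorem gives a set $S$ of size $\lambda_W(u,v)$ meeting all these paths. Let $K$ be the set reachable from $F(u)\setminus S$ in $M_W-S$, and let $A=\{u\}\cup\{a:F(a)\cap K\neq\emptyset\}$. Then $v\notin A$, $F(A)\subseteq K\cup S$, and $F(W\setminus A)$ misses $K$. So $\partial A\subseteq S$.

For (3), the function $|\partial A|=|F(A)|+|F(W\setminus A)|-|W|$ is submodular and invariant under complementation. Apply submodularity to $A$ and $W\setminus B$. ∎

Suppose that the cut statement of $A$ holds and that $v\notin A$ is a sink of $W$. Then $v\notin F(A)$. So whenever $I'\subseteq I(A)$ and $F(A)\subseteq Y\subseteq W\setminus\{v\}$,

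$$v\perp I'\mid Y\setminus I'. \tag{1}$$

We say that $I'$ can be *dropped* from the conditioning set of $\mathbb P(x_v\mid x_Y)$.

As in [18], we check a statement by keeping one independence sketch for each value of the conditioning variables. We use a version with one-sided error.

**Lemma 2.** *A statement $A\perp B\mid S$ can be checked in one pass with $\tilde O(k^{|S|})$ bits, plus an $\tilde O(n)$-bit seed that all checks may share. A true statement always passes. A false one passes with probability at most $1/10$.*

*Proof.* Let $q$ be the first prime above $\max(m^2,10nk)$ and let $\rho\in\mathbb F_q^n$ be uniform. For each value $c$ of $X_S$ and each $Y\in\{\emptyset,A,B,A\cup B\}$, maintain

$$t_Y=\sum_{x:\,x_S=c}f(x)\prod_{i\in Y}\rho_i^{x_i}.$$

Check that $t_\emptyset t_{A\cup B}-t_At_B=0$. This is a polynomial in $\rho$ of degree at most $nk$. Its coefficients are the integers $f(c)f(a,b,c)-f(a,c)f(b,c)$, which have absolute value below $q$. The statement holds iff they all vanish, so the Schwartz–Zippel lemma gives the claim. ∎

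Both testers begin by removing the non-ancestors of each node $v$.

**Peeling.** Start with $W=[v]$. While $W$ has a sink other than $v$:

1. Choose a sink $u\ne v$ and a set $A\subseteq W$ with $u\in A$, $v\notin A$, so that $|\partial A|$ is minimum.
2. Record the cut statement of $A$, and delete $u$ from $W$.

**Lemma 3.** *Peeling ends at $W=\mathrm{An}(v)$. If the recorded statements hold, then $[v-1]\setminus\mathrm{An}(v)$ can be dropped from $\mathbb P(x_v\mid x_{[v-1]})$. The largest $|\partial A|$ recorded, over all $v$, equals $\alpha$.*

*Proof.* An ancestral set whose only sink is $v$ equals $\mathrm{An}(v)$. A sink $u$ lies in no family but its own, so $u\in I(A)$, and (1) drops $u$.

At each step some cut with $|\partial A|\le\alpha$ separates two sinks. One of them is on the other side from $v$. Hence every recorded cut has size at most $\alpha$.

Conversely, let $W^*$ attain $\alpha$ and let $v$ be its last node. Peeling for $v$ deletes some node of $W^*$. The first such node $u$ is a sink of $W^*$, and at that time $W\supseteq W^*$. So $\lambda_W(u,v)\ge\lambda_{W^*}(u,v)\ge\alpha$. ∎

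In particular, $w_1$ and $w_2$ can be found with polynomially many minimum cut computations.

### 2.2 One Pass using $\tilde O(n^2k^{w_1})$ Space

**Theorem 2.** *Every network $G$ has a single-pass tester using $\tilde O(n^2k^{w_1(G)})$ space.*

*Proof.* For each $v$, check the statements recorded by peeling. Then let $W=\mathrm{An}(v)$. For each component $K$ of $M_W-F(v)$, check the cut statement of $A=\{a\in W:F(a)\cap K\ne\emptyset\}$. This set has $v\notin A$, $I(A)=K$ and $\partial A=\mathrm{Nb}(K)$.

There are at most $n^2$ statements, each conditioning on at most $w_1$ variables. If $\mathcal P$ factorizes, they all hold. If they all hold, Lemma 3 and (1) let us drop the non-ancestors of $v$ and then each component in turn. Only $\mathrm{Pa}(v)$ remains, so the Markov condition holds at every $v$. Lemma 2 completes the proof. ∎

The same statements give an approximation, by a telescoping argument like that of [18, Theorem 2].

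**Corollary 1.** *An $O(n^2)$-approximation of $\mathcal E_1(G)$ can be computed in one pass and $\tilde O(\mathrm{poly}(n)\,k^{w_1(G)})$ space, with probability at least $2/3$.*

*Proof.* Define the *defect* of $A\perp B\mid S$ as $\|\mathcal P_{ABS}-\mathcal P_{AS}\mathcal P_{B|S}\|_1$. If a pmf $\mathcal Q$ satisfies the statement, the defect is at most $4\|\mathcal P_{ABS}-\mathcal Q_{ABS}\|_1$. Indeed, the three steps of the sequence

$$\mathcal P_{ABS},\quad \mathcal Q_{AS}\mathcal Q_{B|S},\quad \mathcal P_{AS}\mathcal Q_{B|S},\quad \mathcal P_{AS}\mathcal P_{B|S}$$

have lengths at most $1$, $1$ and $2$ times that distance.

Let $\Sigma$ be the total defect of the statements in Theorem 2. Taking $\mathcal Q=\mathcal P_G$ gives $\Sigma\le4n^2\mathcal E_1(G)$. In the other direction,

$$\mathcal E_1(G)\le\sum_v\big\|\mathcal P_{[v-1]}\,(\mathcal P_{v|[v-1]}-\mathcal P_{v|\mathrm{Pa}(v)})\big\|_1.$$

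The $v$th term is at most the total defect of the statements (1) used for $v$. Each of these is implied by its own cut statement $A'\perp B'\mid S$. Taking $\mathcal Q=\mathcal P_{A'S}\mathcal P_{B'|S}$ bounds its defect by four times the defect of that cut statement. So $\mathcal E_1(G)\le4\Sigma$.

Finally, each defect is an average, over the values of $X_S$, of the $\ell_1$ distance from independence of two variables of range at most $k^n$. We count the weights exactly. Each distance can be estimated within a factor $2$, with failure probability $\delta$, in $\mathrm{polylog}(mk^n/\delta)$ space [4]. A union bound finishes the proof. ∎

### 2.3 Two Passes using $\tilde O(n^2k^{w_2})$ Space

A component with many neighbors may be built from pieces that each have a small boundary. The first pass learns how these pieces act on their boundaries. The remaining condition is then linear in $f$, and the second pass checks it with one fingerprint.

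**Theorem 3.** *Every network $G$ has a two-pass tester using $\tilde O(n^2k^{w_2(G)})$ space.*

*Proof.* We describe the checks for one node $v$. Let $W=\mathrm{An}(v)$ and $C=\mathrm{Pa}(v)$.

*The pieces.* By Lemma 1(2), the nodes $u\in W$ with $F(u)\not\subseteq F(v)$ can be covered by nonempty sets $A_i\subseteq W\setminus\{v\}$ with $|\partial A_i|\le\beta_2$. Choose a cover of minimum total size. Its sets are disjoint. If two of them met, Lemma 1(3) would let us replace one by its difference with the other.

Let $Y=W\setminus(\{v\}\cup\bigcup_iI(A_i))$. The set $I(A_i)$ misses $F(v)$ and every $F(A_j)$ with $j\neq i$. So $Y$ contains $C$ and every $\partial A_i$. For $u\in Y\cap A_i$, put $S_u=\partial A_i\cap[u-1]$, and note that $S_u\cup\{u\}\subseteq\partial A_i$.

*First pass.* Check the statements recorded by peeling and the cut statement of each $A_i$. If they hold, then by (1) the Markov condition at $v$ is equivalent to

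$$v\perp Y\setminus C\mid C. \tag{2}$$

Also store the marginal counts on each $\partial A_i$ exactly. They determine the functions

$$\Psi(x_Y)=\prod_{u\in Y\cap\bigcup_iA_i}\mathbb P(x_u\mid x_{S_u}),\qquad\bar\Psi(x_C)=\sum_{x_{Y\setminus C}}\Psi(x_Y).$$

*Claim.* If $\mathcal P_{W\setminus\{v\}}$ factorizes, then (2) holds iff

$$\bar\Psi(x_C)\,f(x_Y,x_v)-\Psi(x_Y)\,f(x_C,x_v)=0\quad\text{for all }x_Y,x_v. \tag{3}$$

The argument is a form of the component factorization of Tian and Pearl [19]. Let $u\in Y\cap A_i$ and consider the factorization of the marginal on $W\cap[u]$. The factors of nodes in $A_i$ involve only $F(A_i)$. The other factors involve neither $I(A_i)$ nor $u$. Hence $X_u$ is independent of $X_{Y\cap[u-1]}$ given $X_{S_u}$.

A node $u\in Y$ outside all the $A_i$ has $F(u)\subseteq C$, and $X_u$ is independent of $X_{Y\cap[u-1]}$ given its parents. The chain rule on $Y$ therefore gives $\mathbb P(x_Y)=\psi(x_C)\Psi(x_Y)$ for some function $\psi$.

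If $\mathbb P(x_C)>0$, then $\bar\Psi(x_C)>0$ and $\mathbb P(x_{Y\setminus C}\mid x_C)=\Psi(x_Y)/\bar\Psi(x_C)$. If $\mathbb P(x_C)=0$, both terms of (3) vanish. This proves the claim.

*Second pass.* Use the left sides of (3) as the coefficients of the monomials $\prod_{i\in Y\cup\{v\}}\rho_i^{x_i}$. Evaluate this polynomial at a random $\rho$ modulo a random prime, and check that the result is zero. The value is linear in $f$, and the contribution of each tuple can be computed from the stored tables by enumerating $x_{Y\setminus C}$.

To choose the prime, note that the tables have at most $nk^{\beta_2}$ rows, each with a denominator of at most $\max(m,k)$. After these denominators are cleared, a nonzero coefficient has at most $\Lambda=O(nk^{\beta_2}\log(mk))$ prime factors. Choose uniformly among the first $10\Lambda$ primes above $\max(m,10nk)$. A violation of (3) is then missed with probability at most $1/5$. Over all $v$, this pass adds $O(n)$ field elements of $\tilde O(n)$ bits each.

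*Correctness.* If $\mathcal P$ factorizes, every check passes. Otherwise, let $v$ be the first node at which the Markov condition fails. Then $\mathcal P_{W\setminus\{v\}}$ factorizes. So either one of the cut statements for $v$ or the identity (3) is false, and we detect this with probability at least $4/5$. ∎

## 3 Lower Bounds from a Single Sink

From now on $G$ is fixed, and implicit constants may depend on it. All three lower bounds use one construction, which lets the sinks recognize whether constraints hold throughout the moral graph.

Fix an ancestral set $W$ with set of sinks $T$, and let $U=W\setminus T$. Variables outside $W$ will be constant, so $\mathcal E_p(G)=0$ iff $\mathcal P_W$ factorizes. Give each $u\in U$ a finite set $Z_u$ of *labels*, a singleton unless stated otherwise, and let $Z=\prod_uZ_u$.

A *constraint at $a\in W$* is a predicate of the labels in $F(a)\cap U$. In particular, we may constrain any two nodes of $U$ that are adjacent in $M_W$. A labeling $z\in Z$ is *valid* if it satisfies all constraints.

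The *flag* $\sigma_a(z)$ is $1$ if all constraints at nodes of $\mathrm{An}(a)$ hold, and $0$ otherwise. It is determined by the labels in $F(a)\cap U$ and the flags of $\mathrm{Pa}(a)$. Encode $z$ by setting $X_u=(z_u,\sigma_u(z))$ for $u\in U$. Then:

- If $z$ is uniform, the distribution of $X_U$ factorizes.
- For $v\in T$, the flag $\sigma_v$ is a function of $X_{\mathrm{Pa}(v)}$.
- $z$ is valid iff $\sigma_v(z)=1$ for all $v\in T$, and in that case every flag is $1$.

In this section $W=\mathrm{An}(v)$ and $T=\{v\}$. Once $X_U$ factorizes, $\mathcal E_p(G)=0$ iff $X_v$ is independent of $X_U$ given $X_{\mathrm{Pa}(v)}$.

We reduce from two communication problems. In INDEX, Alice has $a\in\{0,1\}^N$ and sends one message to Bob, who has $i$ and must output $a_i$. In DISJ, they have $a,b\in\{0,1\}^N$, may interact, and must decide whether $a_i=b_i=1$ for some $i$. Both need $\Omega(N)$ bits of randomized communication [12, 13].

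**Proposition 1.** *If $\beta_1\ge1$, every single-pass tester for $G$ uses $\Omega(k^{\beta_1})$ space.*

*Proof.* Let $v$ and $K$ attain $\beta_1$, and let $h=\lfloor k/2\rfloor$. Take an INDEX instance $(a,i)$ with positions in $[h]^{\mathrm{Nb}(K)}$. Nodes of $K$ get the labels $\{0,1\}$, and nodes of $\mathrm{Nb}(K)$ get $[h]$. The constraints are:

- $z_x=z_y$ for adjacent $x,y\in K$;
- $z_x=0$ or $z_y=i_y$, for adjacent $x\in K$ and $y\in\mathrm{Nb}(K)$.

Since $K$ is connected, the valid labelings are $(\mathbf 0,j)$ for every $j$, and $(\mathbf 1,i)$.

For each $j$, Alice inserts the tuple of $(\mathbf 0,j)$ with $X_v=a_j$. All its flags are $1$, so she does not need to know $i$. Bob inserts one tuple for every other labeling, with $X_v=\sigma_v$. Thus $z$ is uniform.

If $a_i=1$, then $X_v=\sigma_v\cdot a_{z_{\mathrm{Nb}(K)}}$ is a function of its parents, so $\mathcal E_p(G)=0$. If $a_i=0$, the tuples of $(\mathbf 0,i)$ and $(\mathbf 1,i)$ are the only two with their common value of $X_{\mathrm{Pa}(v)}$. They differ in both $X_K$ and $X_v$, so $\mathcal E_p(G)\neq0$. ∎

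**Proposition 2.** *If $\beta_2\ge1$, every $r$-pass tester for $G$ uses $\Omega(k^{\beta_2}/r)$ space.*

*Proof.* Let $u,v$ attain $\beta_2$, and let $h=\lfloor k/4\rfloor$. Take $\beta_2$ disjoint paths from $F(u)$ to $F(v)$, each stopped at its first node in $F(v)$. They avoid $v$ and end in $\mathrm{Pa}(v)$. Give their nodes the labels $[h]$, and constrain consecutive labels to be equal. Let $i(z),j(z)\in[h]^{\beta_2}$ list the labels at the starts and at the ends of the paths. A valid $z$ has $i(z)=j(z)$ and is determined by this value.

Fix $y\in F(u)\setminus F(v)$. We *plant* a bit $\eta$ in a tuple as follows. If $y=u$, append $\eta$ to $X_u$. Otherwise make two copies of the tuple, one for each $g\in\{0,1\}$, and append $g$ to $X_y$ and $g\oplus\eta$ to $X_u$. In both cases $\eta$ is a function of $X_U$, while the distribution of $X_{\mathrm{Pa}(v)}$ given $z$ does not depend on $\eta$.

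Given a DISJ instance $(a,b)$ with positions in $[h]^{\beta_2}$, the players do the following for every $z\in Z$:

- Alice inserts the tuple of $z$ with planted bit $a_{i(z)}$ and $X_v=0$.
- Bob inserts the tuple of $z$ with planted bit $0$ and $X_v=\sigma_v\cdot b_{j(z)}$.

Given $z$, the planted bit is $1$ with probability $a_{i(z)}/2$. This depends only on labels in $F(u)$, so $X_U$ still factorizes.

Condition on $X_{\mathrm{Pa}(v)}$. If $\sigma_v=0$, then $X_v$ is constant. Otherwise $z$ is valid and determined, say with $i(z)=j(z)=i$, and the tuple is equally likely to come from either player. There are three cases.

- If $b_i=0$, then $X_v$ is constant.
- If $a_i=0$, the two players' tuples agree on $U$, so $X_v$ is independent of $X_U$.
- If $a_i=b_i=1$, then $X_v=1-\eta$ is a non-constant function of $X_U$.

Hence $\mathcal E_p(G)=0$ iff $a$ and $b$ are disjoint. ∎

## 4 Lower Bounds from Several Sinks

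**Theorem 4.** *If $\alpha\ge1$, every $r$-pass tester for $G$ uses at least $k^{\alpha}2^{-O(\sqrt{\log k})}/r$ space.*

Let $W$ attain $\alpha$, with sinks $T=\{v_1,\dots,v_t\}$, $t\ge2$. We first make all the sinks agree on an index with nearly $k^\alpha$ values. We then show that a tester needs memory for each index.

### 4.1 A Common Index

**Lemma 4.** *There are label sets of size at most $k/2$, constraints, a number $N\ge k^\alpha2^{-O(\sqrt{\log k})}$, and maps $\iota_1,\dots,\iota_t:Z\to[N]$ such that:*

1. *$\iota_j$ depends only on the labels of $\mathrm{Pa}(v_j)$.*
2. *If $z$ is valid, then $\iota_1(z)=\dots=\iota_t(z)$. We call this value the index of $z$.*
3. *Every $i\in[N]$ is the index of a valid labeling.*

We use two published results.

- *Hind and Oellermann* [8] (see [7, Theorem 1.3]). Suppose that every two terminals of a graph are joined by $\alpha$ paths sharing no edges and no non-terminals. Then each edge between two non-terminals can be either deleted or contracted so that this remains true.
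- *Vrana and Christandl* [20, Theorem 3], building on Lovász, Saks and Schrijver. If a hypergraph has $h$ edges and edge-connectivity $\kappa$, there are vectors $c_e\in\mathbb Z^{h-\kappa}$, one per edge, such that disjoint edges have orthogonal vectors and any $h-\kappa$ of the vectors are linearly independent.

The linear system below is also taken from [20]. We combine it with Behrend's idea of fixing quadratic quantities [2].

*Proof.* The sinks are pairwise non-adjacent in $M_W$. Every two are joined by $\alpha$ internally disjoint paths, obtained by shortening the paths between their families. Take $T$ as the terminals, and delete or contract edges until no two non-terminals are adjacent.

Each remaining non-terminal $e$ corresponds to a connected set $B_e\subseteq U$, and these sets are disjoint. View $e$ as the hyperedge consisting of the sinks with a parent in $B_e$, and discard hyperedges with fewer than two sinks. The resulting hypergraph on $T$ has $h\le n$ edges and edge-connectivity $\kappa\ge\alpha$. Take vectors $c_e$ as above.

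Let $\ell=\lceil\sqrt{\log k}\rceil$, and let $b$ be the largest integer with $(2b+1)^\ell\le k/2$. Consider the solutions of

$$\sum_ec_e\otimes z_e=0,\qquad z_e\in\{-b,\dots,b\}^\ell. \tag{4}$$

The integer relations among the $c_e$ form a lattice of rank $\kappa$. So there are at least $(\Omega(b))^{\kappa\ell}=k^\kappa2^{-O(\ell)}$ solutions. Each sink $v$ lies in at least $\kappa$ hyperedges, so its *view* $(z_e)_{e\ni v}$ determines the solution.

The Gram matrix $(\langle z_e,z_{e'}\rangle)_{e,e'}$ takes at most $(2\ell b^2+1)^{h^2}=2^{O(\ell)}$ values. Let $z^{(1)},\dots,z^{(N)}$ be the solutions with the most frequent Gram matrix. Then $N$ has the required size.

Give the nodes of each $B_e$ the labels $\{-b,\dots,b\}^\ell$, and constrain adjacent nodes of $B_e$ to agree. The sink $v_j$ reads its view from one parent in each $B_e$ with $e\ni v_j$. Its constraint is that this view equals its view of some $z^{(i)}$. Define $\iota_j$ to be that $i$, or $1$ if there is none. Properties 1 and 3 are immediate.

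For a valid labeling, expand

$$\Big\|\sum_ec_e\otimes z_e\Big\|_2^2=\sum_{e\cap e'\ne\emptyset}\langle c_e,c_{e'}\rangle\langle z_e,z_{e'}\rangle.$$

Each pair on the right lies in the view of some sink, so each term has the same value as for $z^{(1)}$. The sum is therefore zero, and the labeling solves (4). A view determines the solution, so $(z_e)_e=z^{(\iota_j)}$ for every $j$. This proves property 2. ∎

### 4.2 The Hard Streams

Each sink takes a value $\epsilon_j\in\{\pm1\}$. A stream is described by its frequency vector in $\mathbb Z^D$, indexed by the $D=2^t|Z|$ pairs $(z,\epsilon)$. Note that $N\le D\le k^n$. We take $k$, and hence $N$ and $D$, sufficiently large. Set

$$Q=D^{11},\qquad L=D^2,\qquad J=4D^6,\qquad R=D^2Q^{t-1}.$$

For $\theta=(\theta_1,\dots,\theta_t)$ with $\theta_j\in\{0,\dots,Q-1\}^N$, define $\Phi(\theta)\in\mathbb Z^D$ by

$$\Phi(\theta)(z,\epsilon)=\prod_{j=1}^t\big(Q+\epsilon_j\,\sigma_{v_j}(z)\,\theta_{j,\iota_j(z)}\big).$$

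Under these frequencies $z$ is uniform. Given $z$, the sinks are independent, and the distribution of each depends only on its parents. So $\Phi(\theta)$ factorizes.

For $i\in[N]$, let $\mathbf b_i(z,\epsilon)=\epsilon_1\cdots\epsilon_t$ if $z$ is valid with index $i$, and $0$ otherwise. Every family in $W$ omits some sink. Adding a nonzero multiple of $\mathbf b_i$ to $\Phi(\theta)$ therefore changes the joint distribution but no family marginal, so the result does not factorize.

Write $\theta=(\omega,\theta_t)$. Since $\Phi$ is affine in $\theta_t$, there are integer vectors $\mathbf c_i(\omega)$ with

$$\Phi(\omega,\theta_t)=\Phi(\omega,0)+\sum_{i=1}^N\theta_{t,i}\,\mathbf c_i(\omega).$$

We take $\omega\in\{0,1\}^{(t-1)N}$, so $\|\mathbf c_i(\omega)\|_1\le D(Q+1)^{t-1}\le2R/D$. Also $\|\mathbf b_i\|_1\le D\le R/D$. Expanding the product gives

$$\mathbf c_i(\omega)=\theta_{1,i}\cdots\theta_{t-1,i}\,\mathbf b_i+(\text{terms that each omit one of }\theta_1,\dots,\theta_{t-1}). \tag{5}$$

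For real $x$, let $\|x\|$ be the distance to the nearest integer and let $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$. Let $\mathcal U_M$ be the distribution of a sum of $2L$ independent uniform elements of $\{0,\dots,M-1\}$. Summing a geometric series gives

$$\big|\mathbb E_{y\sim\mathcal U_M}\chi(xy)\big|\le(2M\|x\|)^{-2L}\le4^{-L}\quad\text{whenever }\|x\|\ge1/M. \tag{6}$$

Independently draw a uniform $\omega$, a vector $\theta_t\sim\mathcal U_{D^2}^N$, and vectors $y_1,\dots,y_J\sim\gamma:=\mathcal U_R^D$. The stream $\mathcal S_0$ consists of $J+1$ blocks, with frequency vectors

$$y_1,\ \dots,\ y_J,\ \ x-\sum_ay_a,$$

where $x=\Phi(\theta)$. For $i\in[N]$ and integers $0<|j|\le L$, the stream $\mathcal S_{i,j}$ is defined in the same way with $x=\Phi(\theta)+j\mathbf b_i$.

These streams are insertion-only. The entries of $x$ lie in $[Q^t/2,(2Q)^t)$, while those of $\sum_a y_a$ are at most $2JLR=8D^{10}Q^{t-1}\le Q^t/2$. Each stream has length $DQ^t=k^{O(n^2)}$. Its last block lies in a fixed set of at most $(2Q)^{tD}\le2^L$ vectors. A tester should accept $\mathcal S_0$ and reject every $\mathcal S_{i,j}$.

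### 4.3 Proof of Theorem 4

Random padding that exposes linear structure in a streaming algorithm comes from the reductions of turnstile algorithms to linear sketches [9, 11, 16]. We follow the many-player Fourier approach of Hosseini, Lovett and Yaroslavtsev [9]. We give a direct proof because we need an exact predicate, several passes and no deletions.

Take the majority of $O(\log D)$ copies of the tester, so that its error is at most $D^{-4}$. Let $s\ge1$ be $r$ times the resulting space. It suffices to prove $s>N/4^{t+2}$, so suppose otherwise.

Give the blocks to $J+1$ players who pass on the memory state. We have defined at most $3D^3$ stream distributions. Hence we can fix the coins so that the error probabilities on all of them sum to at most $0.01$.

**Transcripts.** A transcript $\tau$ lists the state after each block in each pass. It occurs iff $y_a\in A_a^\tau$ for all $a\le J$ and the last block lies in $B^\tau$. Here each set consists of the blocks that make the listed transitions in every pass.

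Let $\pi_\tau=\prod_a\gamma(A_a^\tau)$, and ignore transcripts with $\pi_\tau=0$. Let $\nu_a$ be $\gamma$ conditioned on $A_a^\tau$. Then

$$\Pr[\tau\mid x]=\pi_\tau\,g_\tau(x),\qquad g_\tau=\mathbf 1_{B^\tau}*\nu_1*\cdots*\nu_J,\qquad 0\le g_\tau\le1.$$

For fixed $y_1,\dots,y_J$, a transcript with all $y_a\in A_a^\tau$ is determined by its $r$ end-of-pass states. Averaging over the $y_a$ gives

$$\sum_\tau\pi_\tau\le2^s. \tag{7}$$

Call $\tau$ *typical* if $\pi_\tau\ge2^{-2sJ}$. There are at most $2^{s(J+1)}$ transcripts, so the atypical ones contribute at most $2^{-s(J-1)}$ to (7).

Fix a typical $\tau$. At least $J/2$ indices $a$ are *dense*, meaning that $\gamma(A_a^\tau)\ge2^{-4s}$. For $\xi\in(\mathbb R/\mathbb Z)^D$ define

$$|\xi|_\tau=\Big(\mathbb E_{a\text{ dense}}\ \mathbb E_{y,y'\sim\nu_a}\sin^2\big(\pi\langle\xi,y-y'\rangle\big)\Big)^{1/2}.$$

This quantity is subadditive in $\xi$, by Minkowski's inequality. The Fourier transform of $\nu_a$ satisfies $|\hat\nu_a(\xi)|^2=1-2\,\mathbb E\sin^2(\pi\langle\xi,y-y'\rangle)$. Hence

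$$\prod_a|\hat\nu_a(\xi)|\le\exp(-J|\xi|_\tau^2/2)\le4^{-L}\quad\text{whenever }|\xi|_\tau>D^{-2}. \tag{8}$$

The first claim says that the frequencies that escape (8) have a small net. It is a version of Chang's lemma [6].

*Claim 1.* There is a set $\Lambda_\tau$ of at most $3^{8s+2}$ points such that every $\xi$ with $|\xi|_\tau\le1/D$ is within $1/R$, in every coordinate, of some point of $\Lambda_\tau$.

*Proof.* Call $\xi_1,\dots,\xi_h$ *dissociated* if every nontrivial combination with coefficients in $\{0,\pm1\}$ has a coordinate at distance at least $1/R$ from the integers. Suppose such a list exists with $h=8s+3\le D$ and all $|\xi_l|_\tau\le1/D$. Consider

$$\Pi(y,y')=\prod_{l=1}^h\cos^2\big(\pi\langle\xi_l,y-y'\rangle\big).$$

Expand each factor using $\cos^2(\pi x)=\frac12+\frac14\chi(x)+\frac14\chi(-x)$. By (6), the mean of $\Pi$ under $\gamma\times\gamma$ is at most $2^{-h}+4^{-L}\le2^{-8s-2}$.

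On the other hand, $\Pi\ge1-\sum_l\sin^2(\pi\langle\xi_l,y-y'\rangle)$. So for some dense $a$, its mean under $\nu_a\times\nu_a$ is at least $1-h/D^2\ge1/2$. Since $\Pi\ge0$, its mean under $\gamma\times\gamma$ is then at least $2^{-8s-1}$, a contradiction.

A maximal dissociated list of points with $|\xi|_\tau\le1/D$ thus has at most $8s+2$ members. Let $\Lambda_\tau$ be the set of its $\{0,\pm1\}$-combinations. Maximality gives the claim. ∎

Say that $i\in[N]$ is *exposed* for $(\tau,\omega)$ if some $\xi$ satisfies

$$|\xi|_\tau\le D^{-2},\qquad \|\langle\xi,\mathbf c_l(\omega)\rangle\|\le D^{-2}\ \text{ for all }l\in[N],\qquad\|\langle\xi,\mathbf b_i\rangle\|\ge1/6. \tag{9}$$

Informally, such a frequency is retained by the tester, is insensitive to $\theta_t$, and detects $\mathbf b_i$.

*Claim 2.* For fixed typical $\tau$ and uniform $\omega$, all $N$ indices are exposed with probability at most $3^{8s+2}e^{-N/4^t}$.

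*Proof.* Suppose all are exposed, with witnesses $\xi_1,\dots,\xi_N$. Let $\xi$ be the sum of a uniformly random subset of the witnesses. Then always $|\xi|_\tau\le1/D$ and $\|\langle\xi,\mathbf c_l(\omega)\rangle\|\le1/D$ for all $l$.

For each $i$, toggling $\xi_i$ shows that $\|\langle\xi,\mathbf b_i\rangle\|\ge1/12$ with probability at least $1/2$. Fix a subset for which this holds for at least $N/2$ indices, and round $\xi$ to $\zeta\in\Lambda_\tau$ by Claim 1. The $\ell_1$ bounds on $\mathbf b_i$ and $\mathbf c_l$ give:

- (a) $\|\langle\zeta,\mathbf b_i\rangle\|\ge1/13$ for at least $N/2$ indices $i$.
- (b) $\|\langle\zeta,\mathbf c_l(\omega)\rangle\|\le3/D$ for all $l$.

Now fix any $\zeta$ satisfying (a), and let $E$ be the set of $\omega$ satisfying (b). By a union bound over $\Lambda_\tau$, it suffices to show that $\Pr[E]\le e^{-N/4^t}$.

Draw $\omega,\omega'$ independently. Form the $2^{t-1}$ hybrids that take each of $\theta_1,\dots,\theta_{t-1}$ from either $\omega$ or $\omega'$. Applying Cauchy–Schwarz $t-1$ times, as in [1], all the hybrids lie in $E$ with probability at least $\Pr[E]^{2^{t-1}}$.

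When they do, take the alternating sum of (5) over the hybrids. Every term that omits some $\theta_j$ cancels, so for all $i$,

$$\Big\|\prod_{j<t}(\theta_{j,i}-\theta'_{j,i})\cdot\langle\zeta,\mathbf b_i\rangle\Big\|\le\frac{3\cdot2^{t-1}}D<\frac1{13}.$$

The product over $j$ lies in $\{0,\pm1\}$, so it must be zero for each index in (a). These events are independent, and each has probability $1-2^{1-t}$. Thus $\Pr[E]^{2^{t-1}}\le(1-2^{1-t})^{N/2}$, which gives the required bound. ∎

*Claim 3.* Suppose $\tau$ is typical and $i$ is not exposed for $(\tau,\omega)$. Let $H(j)=\mathbb E_{\theta_t}\,g_\tau(\Phi(\omega,\theta_t)+j\mathbf b_i)$. Then

$$H(0)\le\sum_{0<|j|\le L}H(j)+(2L+1)2^{-L}.$$

*Proof.* We have $\sum_{|j|\le L}(-1)^j\binom{2L}{L+j}\chi(jx)=4^L\sin^{2L}(\pi x)$. Fourier inversion therefore gives

$$4^{-L}\Big|\sum_{|j|\le L}(-1)^j\binom{2L}{L+j}H(j)\Big|\le|B^\tau|\int\prod_a|\hat\nu_a(\xi)|\cdot\prod_l\big|\mathbb E\,\chi(\theta_{t,l}\langle\xi,\mathbf c_l(\omega)\rangle)\big|\cdot\sin^{2L}\big(\pi\langle\xi,\mathbf b_i\rangle\big)\,d\xi.$$

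All three factors of the integrand are at most $1$. Each $\xi$ violates one of the three conditions in (9). The corresponding factor is then at most $4^{-L}$, by (8), by (6), or because $\sin(\pi/6)=1/2$. Since $|B^\tau|\le2^L$, the right side is at most $2^{-L}$.

Finally, $H\ge0$, and the central binomial coefficient is the largest one and is at least $4^L/(2L+1)$. Dividing by it proves the claim. ∎

We can now finish. The probability of accepting $\mathcal S_0$ is $\sum_{\tau\text{ accepting}}\pi_\tau\,\mathbb E_\theta\, g_\tau(\Phi(\theta))$. Split the pairs $(\tau,\omega)$ into three classes.

1. The pairs with $\tau$ atypical contribute at most $2^{-s(J-1)}$.
2. The pairs with $\tau$ typical and all indices exposed contribute at most $2^s3^{8s+2}e^{-N/4^t}$, by (7) and Claim 2.
3. The remaining pairs have an unexposed index. By (7) and Claim 3, they contribute at most $\sum_{i,j}\Pr[\mathcal S_{i,j}\text{ is accepted}]+2^s(2L+1)2^{-L}$.

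Therefore

$$0.99\le2^{-s(J-1)}+9\,e^{10s-N/4^t}+0.01+2^s(2L+1)2^{-L}.$$

Since $1\le s\le N/4^{t+2}$, the right side tends to $0.01$ as $k$ grows, a contradiction. So the original tester uses $\Omega(N/(r\log D))$ bits, and Lemma 4 gives Theorem 4. ∎
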